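\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conj}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sk}{\mathcal{S}_{k}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Plur}{\mathrm{Plur}}
\newcommand{\Bor}{\mathrm{Bor}}
\newcommand{\Top}{\mathrm{top}}

\begin{document}

\title[Plurality and Borda Count]{A Direct Proof that Plurality is Stablest Implies Borda Count is Stablest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heilman showed that if the Plurality is Stablest Conjecture holds for $k$ candidates and a correlation $0<\rho<1$, then so does the Borda count is Stablest Conjecture, for the same $k$ and $\rho$. We give a short, self-contained proof of this implication. From a balanced ranked choice voting method with small influences, one formula produces a single choice voting method that is exactly balanced, has small influences, and is almost as stable. This replaces the passage to Gaussian partitions and back. A symmetry argument, with no moment computation, shows that Borda count and plurality have the same limiting stability. The only nonelementary result we use is the classical Central Limit Theorem.
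\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Which voting method is least likely to change its winner when ballots are recorded incorrectly? Suppose that $n$ voters cast independent, uniformly random ballots. Independently, each ballot is kept with probability $\rho$ and is otherwise replaced by a new random ballot. We consider methods that are balanced, meaning that all $k$ candidates are equally likely to win, and in which every voter has small influence. For two candidates, Mossel, O'Donnell and Oleszkiewicz proved that majority is asymptotically the most stable such method \cite{MOO10}. For more candidates, there is one conjecture for each type of ballot.

\begin{conj}[\textbf{Plurality is Stablest, Informal}, \cite{KKMO07,IM12}]
If each ballot names one candidate, then plurality is asymptotically the most stable balanced method with small influences.
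\end{conj}

\begin{conj}[\textbf{Borda count is Stablest, Informal}, \cite{Hei22}]
If each ballot ranks all candidates, then Borda count is asymptotically the most stable balanced method with small influences that never elects a Condorcet loser.
\end{conj}

The formal statements are Conjectures \ref{pis} and \ref{bis}. We give a new proof of the following theorem of Heilman.

\begin{theorem}[\textbf{Plurality is Stablest Implies Borda count is Stablest}, {\cite[Theorem 1.5]{Hei22}}]\label{main}
Fix $k\geq2$ and $0<\rho<1$. If Conjecture \ref{pis} holds for $(k,\rho)$, then Conjecture \ref{bis} holds for $(k,\rho)$, even with the Condorcet Loser Criterion removed from its hypotheses.
\end{theorem}

It matters that $k$ and $\rho$ are fixed here. According to two recent preprints, Conjecture \ref{pis} is true when $k=3$ and $0<\rho\leq2/5$ \cite{Hei26}, and false for each fixed $0<\rho<1$ once $k$ is large enough \cite{Lu26}.

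Theorem \ref{main} rests on two facts.
\begin{itemize}
\item[(i)] Borda count and plurality have the same limiting stability.
\item[(ii)] The assumed bound for ballots with $k$ possible values also holds for ballots with $k!$ possible values.
\end{itemize}
In \cite[Section 5]{Hei22}, fact (i) is proved by computing the covariance of the vertices of a regular simplex weighted by a random permutation. We observe that symmetry determines this covariance up to a scalar, and that the scalar does not affect the winner.

Fact (ii) is the substantial part. It receives one sentence in the proof in \cite{Hei22}, and its justification is the Gaussian theory of Isaksson and Mossel. One first deduces the Standard Simplex Conjecture from Plurality is Stablest \cite[Theorem 1.11]{IM12}, and then repeats the proof of the converse \cite[Theorem 1.10]{IM12} for ranked ballots. That proof smooths the voting method, applies an invariance principle for Lipschitz test functions, projects onto the simplex, and converts the result into a balanced Gaussian partition.

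We prove (ii) directly. Given a ranked choice method $f$, let $Q$ be the low-degree part of its average over the noise. We evaluate the polynomial $Q$ on variables $Z'$ built from single choice ballots, and put
$$g:=\nabla\Phi(Q(Z')+\lambda),$$
where $\Phi$ is the soft maximum and $\lambda\in\R^{k}$ is a constant. The values of $\nabla\Phi$ are probability vectors, so $g$ is a voting method. The map $\nabla\Phi$ is Lipschitz, so $g$ has small influences. We choose $\lambda$ by a minimization whose first order condition says that $g$ is balanced. Finally, a Taylor expansion of the single smooth function $\Phi$ shows that $g$ is almost as stable as $f$.

\subsection{Related Work}

Theorem \ref{main} and fact (i) are due to Heilman \cite{Hei22}. Lemma \ref{swap} is an elementary smooth case of the invariance principle of \cite{MOO10}. Its proof, which we include, is the standard combination of Lindeberg's replacement method and Bonami's fourth moment inequality \cite{Bon70}; see \cite[Chapters 9 and 11]{OD14}. Chatterjee \cite{Cha05} applied Lindeberg's method to the soft maximum.

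The closest precedent for our formula is due to De, Mossel and Neeman \cite[Sections 2 and 5]{DMN17}. In Gaussian space, they round a noise-averaged function by taking its largest coordinate, after a shift that preserves the mean. Our $g$ is a soft version of that rounding, performed on a different probability space. Choosing the shift by minimization is familiar from matrix scaling and entropic optimal transport. Wang \cite[Section 6]{Wan26} compares expected maxima in order to move simplex-valued functions to Gaussian space. Our contribution is to combine these devices into a direct reduction between the two types of ballot.

\section{Plurality Voting}

Write $[k]:=\{1,\ldots,k\}$. In $\R^{k}$, let $e_{1},\ldots,e_{k}$ be the standard basis, $\one$ their sum, $\Delta_{k}$ their convex hull, and $\|\cdot\|$ the Euclidean norm. A \textbf{voting method} with a finite ballot set $A$ is a function $f\colon A^{n}\to\Delta_{k}$. Its coordinate $f_{j}(x)$ is the probability that candidate $j$ wins given the ballots $x$.

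\begin{definition}[\textbf{Noise Stability and Influences}]
Let $X$ be uniform in $A^{n}$. Form $Y$ by independently keeping each coordinate of $X$ with probability $\rho$ and resampling it uniformly otherwise. Form $X^{(i)}$ by resampling only the $i^{th}$ coordinate of $X$. For $f\colon A^{n}\to\R^{k}$, define
$$S_{\rho}f:=\E\langle f(X),f(Y)\rangle,\qquad
\Inf_{i}(f):=\sum_{j=1}^{k}\E\,\mathrm{Var}_{X_{i}}f_{j}=\frac12\,\E\|f(X)-f(X^{(i)})\|^{2}.$$
We call $f$ \textbf{balanced} if $\E f=\one/k$.
\end{definition}

For $u\in\R^{k}$, let $\Top(u)\in\Delta_{k}$ be the uniform distribution on the indices of the largest coordinates of $u$. The \textbf{plurality} function is
$$\Plur_{k,n}(x):=\Top(e_{x_{1}}+\cdots+e_{x_{n}}),\qquad x\in[k]^{n}.$$

\begin{conj}[\textbf{Plurality is Stablest} for $(k,\rho)$]\label{pis}
For each $\epsilon>0$ there is $\tau>0$ such that, for all $n$, every balanced $f\colon[k]^{n}\to\Delta_{k}$ with $\max_{i}\Inf_{i}(f)\leq\tau$ satisfies
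$$S_{\rho}f\leq\lim_{N\to\infty}S_{\rho}\Plur_{k,N}+\epsilon.$$
\end{conj}

\section{Ranked Choice Voting}

Let $\Sk$ be the set of permutations of $[k]$. We identify a ballot $\pi\in\Sk$ with the vector $(\pi(1),\ldots,\pi(k))\in\R^{k}$. The ballot prefers $j$ to $\ell$ when $\pi(j)>\pi(\ell)$. The \textbf{Borda count} function is
$$\Bor_{k,n}(x):=\Top(x_{1}+\cdots+x_{n}),\qquad x\in\Sk^{n}.$$
Candidate $j$ is a \textbf{Condorcet loser} if each other candidate is preferred to $j$ on more than half of the ballots. A method satisfies the \textbf{Condorcet Loser Criterion (CLC)} if it never elects such a candidate.

\begin{conj}[\textbf{Borda count is Stablest} for $(k,\rho)$]\label{bis}
For each $\epsilon>0$ there is $\tau>0$ such that, for all $n$, every balanced $f\colon\Sk^{n}\to\Delta_{k}$ that satisfies CLC and $\max_{i}\Inf_{i}(f)\leq\tau$ also satisfies
$$S_{\rho}f\leq\lim_{N\to\infty}S_{\rho}\Bor_{k,N}+\epsilon.$$
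\end{conj}

Conjectures \ref{pis} and \ref{bis} are \cite[Conjectures 3.3 and 4.3]{Hei22} for fixed $(k,\rho)$, up to two conventions. That paper bounds the influences of each $f_{j}$ separately, which changes $\tau$ by a factor of at most $k$. It also resolves ties differently, which does not change the limits, by the next lemma.

\begin{lemma}[\textbf{Equal Limits}]\label{limits}
As $n\to\infty$, $S_{\rho}\Bor_{k,n}$ and $S_{\rho}\Plur_{k,n}$ converge to the same limit, however ties are resolved.
\end{lemma}
\begin{proof}
Both methods have the form $\Top(\sum_{i}v(x_{i}))$, where the random vector $v(X_{1})$ is nonconstant, has exchangeable coordinates, and has constant coordinate sum. So its mean is a multiple of $\one$, and its covariance matrix is nonzero, has the form $aI+b\one\one^{T}$, and annihilates $\one$. The covariance is therefore $\sigma^{2}\Pi$, where $\sigma>0$ and $\Pi:=I-\one\one^{T}/k$. Replacing $v$ by $(v-\E v)/\sigma$ does not change the winner. After this replacement, the Central Limit Theorem gives, for both methods,
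$$\frac{1}{\sqrt n}\sum_{i=1}^{n}\big(v(X_{i}),v(Y_{i})\big)\ \longrightarrow\ (G,H)\sim N\left(0,\begin{pmatrix}\Pi&\rho\Pi\\ \rho\Pi&\Pi\end{pmatrix}\right)$$
in distribution. For $j\neq\ell$, the differences $G_{j}-G_{\ell}$ and $H_{j}-H_{\ell}$ have variance $2$, so ties have limiting probability zero. Away from ties, $\Top$ is continuous. Hence both stabilities converge to $\E\langle\Top(G),\Top(H)\rangle$.
\end{proof}

\begin{remark}
For large $n$, Borda count itself meets the hypotheses of Conjecture \ref{bis}. It is balanced by symmetry. One voter can change the outcome only if two totals are within $2(k-1)$ of each other, and the probability of this tends to zero by the Central Limit Theorem. Lastly, the total of candidate $j$ is $n+\sum_{\ell\neq j}\#\{i\colon x_{i}(j)>x_{i}(\ell)\}$. For a Condorcet loser this is below the average total $n(k+1)/2$, which gives the classical fact that Borda count satisfies CLC.
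\end{remark}

\section{The Soft Maximum}

For $\beta>0$, define
$$\Phi(u):=\frac1\beta\log\sum_{j=1}^{k}e^{\beta u_{j}},\qquad u\in\R^{k}.$$
The gradient $p=\nabla\Phi(u)$ has coordinates $p_{j}=e^{\beta(u_{j}-\Phi(u))}$, so $p\in\Delta_{k}$. We have $\Phi(u)\geq\max_{j}u_{j}$ and $\Phi(u)-\langle p,u\rangle=\beta^{-1}\sum_{j}p_{j}\log(1/p_{j})$. Therefore
\begin{equation}\label{soft}
\langle q,u\rangle\leq\Phi(u)\leq\langle\nabla\Phi(u),u\rangle+\frac{\log k}{\beta},\qquad\forall\,q\in\Delta_{k},\ u\in\R^{k}.
\end{equation}
If $J\in[k]$ has law $p$, then the second and third derivatives of $\Phi$ at $u$ in the direction $v$ are
$$\beta\,\mathrm{Var}(v_{J})\qquad\text{and}\qquad\beta^{2}\,\E(v_{J}-\E v_{J})^{3}.$$
Their absolute values are at most $\beta\|v\|^{2}$ and $2\beta^{2}\|v\|^{3}$. So $\nabla\Phi$ is $\beta$-Lipschitz, and $\Phi(u+v)$ differs from its second order Taylor expansion at $u$ by at most $\beta^{2}\|v\|^{3}/3$.

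Let $K\geq1$. Call $Z=(Z_{1},\ldots,Z_{n})$ \textbf{$K$-standard} if the $Z_{i}=(Z_{i,1},\ldots,Z_{i,m})$ are independent random vectors in $\R^{m}$ with mean zero, identity covariance, and $\|Z_{i}\|^{2}\leq K$. For $\alpha\in\{0,\ldots,m\}^{n}$, write
$$Z^{\alpha}:=\prod_{i\colon\alpha_{i}\neq0}Z_{i,\alpha_{i}},\qquad|\alpha|:=\#\{i\colon\alpha_{i}\neq0\}.$$

\begin{lemma}[\textbf{Replacement}]\label{swap}
Let $Q(Z)=\sum_{|\alpha|\leq d}a_{\alpha}Z^{\alpha}$ with $a_{\alpha}\in\R^{k}$, and put $I_{i}:=\sum_{\alpha\colon\alpha_{i}\neq0}\|a_{\alpha}\|^{2}$. If $Z$ and $Z'$ are $K$-standard, then for every $\lambda\in\R^{k}$,
$$\big|\E\Phi(Q(Z)+\lambda)-\E\Phi(Q(Z')+\lambda)\big|\leq\beta^{2}(5K)^{3d/2}\sum_{i=1}^{n}I_{i}^{3/2}.$$
\end{lemma}
\begin{proof}
Write $\|P\|_{4}:=(\E\|P\|^{4})^{1/4}$. We first show, by induction on $n$, that every $P=\sum_{\alpha}b_{\alpha}Z^{\alpha}$ with $b_{\alpha}\in\R^{k}$ satisfies
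\begin{equation}\label{fourth}
\|P\|_{4}^{2}\leq\sum_{\alpha}(5K)^{|\alpha|}\|b_{\alpha}\|^{2}.
\end{equation}
The case $n=0$ is trivial. For $n\geq1$, write $P=U+V$ with $V=\sum_{\ell=1}^{m}Z_{n,\ell}V_{\ell}$, where $U$ and the $V_{\ell}$ do not involve $Z_{n}$. Squaring $\|P\|^{2}=\|U\|^{2}+(2\langle U,V\rangle+\|V\|^{2})$ gives
$$\|P\|^{4}\leq\|U\|^{4}+4\|U\|^{2}\langle U,V\rangle+10\|U\|^{2}\|V\|^{2}+2\|V\|^{4}.$$
The second term has mean zero, so Cauchy--Schwarz gives $\|P\|_{4}^{2}\leq\|U\|_{4}^{2}+5\|V\|_{4}^{2}$. Also $\|V\|^{2}\leq K\sum_{\ell}\|V_{\ell}\|^{2}$, so the triangle inequality in $L_{2}$ gives $\|V\|_{4}^{2}\leq K\sum_{\ell}\|V_{\ell}\|_{4}^{2}$. Applying the inductive hypothesis to $U$ and the $V_{\ell}$ proves \eqref{fourth}.

Now take $Z$ and $Z'$ independent, and replace $Z_{i}$ by $Z_{i}'$ for $i=1,\ldots,n$ in turn. Each intermediate sequence is $K$-standard. Step $i$ changes the argument of $\Phi$ from $U+V$ to $U+V'$, where
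$$V=\sum_{\ell=1}^{m}Z_{i,\ell}V_{\ell},\qquad V'=\sum_{\ell=1}^{m}Z'_{i,\ell}V_{\ell},$$
and $(U,V_{1},\ldots,V_{m})$ is independent of $(Z_{i},Z_{i}')$. Since $Z_{i}$ and $Z_{i}'$ have the same mean and covariance, the two second order Taylor expansions at $U$ have the same expectation. So step $i$ changes the expectation of $\Phi$ by at most $\beta^{2}(\|V\|_{4}^{3}+\|V'\|_{4}^{3})/3$. By \eqref{fourth}, both $\|V\|_{4}^{2}$ and $\|V'\|_{4}^{2}$ are at most $(5K)^{d}I_{i}$. Summing over $i$ finishes the proof.
\end{proof}

\section{From Plurality to Borda Count}

\begin{proof}[Proof of Theorem \ref{main}]
Let $m:=k!-1$. Fix an orthonormal basis $1,\chi_{1},\ldots,\chi_{m}$ of the real functions on $\Sk$, and a function $\psi\colon[k]\to\R$ with mean $0$ and variance $1$, all with respect to uniform measure. For $X$ uniform in $\Sk^{n}$ and $X'$ uniform in $[k]^{n\times m}$, put
$$Z_{i,\ell}:=\chi_{\ell}(X_{i}),\qquad Z'_{i,\ell}:=\psi(X'_{i,\ell}),\qquad i\in[n],\ \ell\in[m].$$
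Thus each ranked choice voter corresponds to $m$ single choice voters. Both $Z$ and $Z'$ are $K$-standard for some $K$ that depends only on $k$.

Let $\epsilon>0$, and let $\tau_{0}$ be the threshold that Conjecture \ref{pis} provides for $\epsilon$. Put $\beta:=\epsilon^{-1}\log k$, choose an integer $d\geq1$ with $\rho^{d}\leq\epsilon$, and choose $\tau>0$ so that
\begin{equation}\label{tau}
\beta^{2}\tau\leq\tau_{0},\qquad\beta^{2}(5K)^{3d/2}d\sqrt{\tau}\leq\epsilon.
\end{equation}
These choices do not depend on $n$.

Let $f\colon\Sk^{n}\to\Delta_{k}$ be balanced, with all influences at most $\tau$. In the orthonormal basis $(Z^{\alpha})$, write $f(X)=\sum_{\alpha}c_{\alpha}Z^{\alpha}$. Then $\sum_{\alpha}\|c_{\alpha}\|^{2}\leq1$ and $\Inf_{i}(f)=\sum_{\alpha\colon\alpha_{i}\neq0}\|c_{\alpha}\|^{2}$. Define
$$Q(Z):=\sum_{|\alpha|\leq d}\rho^{|\alpha|}c_{\alpha}Z^{\alpha}.$$
For this $Q$ we have $I_{i}\leq\tau$ and $\sum_{i}I_{i}\leq d$. By \eqref{tau}, the error in Lemma \ref{swap} is at most $\epsilon$.

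Choose $\lambda$ to minimize $F(\lambda):=\E\Phi(Q(Z')+\lambda)$ on the hyperplane $\langle\lambda,\one\rangle=0$. A minimizer exists, since $\E Q(Z')=\one/k$ gives $F(\lambda)\geq\max_{j}\lambda_{j}$, which tends to infinity as $\|\lambda\|\to\infty$ in this hyperplane. Define $g\colon[k]^{n\times m}\to\Delta_{k}$ by
$$g(X'):=\nabla\Phi(Q(Z')+\lambda).$$

\emph{The method $g$ is balanced.} At the minimizer, $\E g=\nabla F(\lambda)$ is a multiple of $\one$. It also lies in $\Delta_{k}$, so it equals $\one/k$.

\emph{The method $g$ has small influences.} The monomials $(Z')^{\alpha}$ are orthonormal, and voter $(i,\ell)$ appears only in those with $\alpha_{i}=\ell$. Since $\nabla\Phi$ is $\beta$-Lipschitz,
$$\Inf_{(i,\ell)}(g)\leq\beta^{2}\,\Inf_{(i,\ell)}(Q(Z'))\leq\beta^{2}I_{i}\leq\tau_{0}.$$

\emph{The method $g$ is almost as stable as $f$.} For either ballot set, a product of mean zero functions of $r$ distinct ballots is an eigenfunction of the noise operator $h\mapsto\E[h(Y)\mid X=\cdot\,]$, with eigenvalue $\rho^{r}>0$. The $Z^{\alpha}$ form an orthonormal basis of such products. The $(Z')^{\alpha}$ form part of one, as we see by extending $1,\psi$ to an orthonormal basis on $[k]$. So, with $b_{\alpha}:=\E[g(X')(Z')^{\alpha}]$,
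\begin{equation}\label{spec}
S_{\rho}f=\sum_{\alpha}\rho^{|\alpha|}\|c_{\alpha}\|^{2},\qquad S_{\rho}g\geq\sum_{\alpha}\rho^{|\alpha|}\|b_{\alpha}\|^{2}.
\end{equation}
Put $s:=\sum_{|\alpha|\leq d}\rho^{|\alpha|}\|c_{\alpha}\|^{2}$, so that $S_{\rho}f\leq s+\epsilon$. Since $f$ and $g$ are balanced, we have $\E\langle f,\lambda\rangle=\E\langle g,\lambda\rangle=0$. Hence
\begin{align*}
s=\E\langle f(X),Q(Z)+\lambda\rangle
&\leq\E\Phi(Q(Z)+\lambda)&&\text{by \eqref{soft}}\\
&\leq\E\Phi(Q(Z')+\lambda)+\epsilon&&\text{by Lemma \ref{swap}}\\
&\leq\E\langle g(X'),Q(Z')+\lambda\rangle+2\epsilon&&\text{by \eqref{soft}}\\
&=\sum_{|\alpha|\leq d}\rho^{|\alpha|}\langle b_{\alpha},c_{\alpha}\rangle+2\epsilon\\
&\leq\tfrac12(S_{\rho}g+s)+2\epsilon.
\end{align*}
The last step uses $2\langle b,c\rangle\leq\|b\|^{2}+\|c\|^{2}$ and \eqref{spec}. Rearranging gives $s\leq S_{\rho}g+4\epsilon$.

By the first two properties, Conjecture \ref{pis} applies to $g$. Together with Lemma \ref{limits}, it yields
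$$S_{\rho}f\leq S_{\rho}g+5\epsilon\leq\lim_{N\to\infty}S_{\rho}\Plur_{k,N}+6\epsilon=\lim_{N\to\infty}S_{\rho}\Bor_{k,N}+6\epsilon.$$
Since $\epsilon>0$ was arbitrary and we did not assume that $f$ satisfies CLC, the theorem follows.
\end{proof}

\end{document}
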